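# A sharp noise threshold for unconstrained multi-step dual control in three-dimensional source search with vanishing actuation error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step dual control for exploration and exploitation (MS-DCEE) seeks an airborne source by minimising a tracking cost plus a predicted posterior variance. When this cost is averaged exactly over the predicted measurements, its incentive to explore cancels, and the agent pursues the posterior mean with a gain $k\in(0,1]$. This paper determines when that pursuit nevertheless finds the source. The setting is a known three-dimensional plume, scalar weights, inactive constraints, an exact Bayesian filter, and an isotropic actuation error that decays at an arbitrary polynomial rate. With log-normal sensor noise of level $\sigma$, the source is found almost surely, for every compactly supported prior and every such error, if and only if $\sigma\le\sigma^*(k)$. The threshold is defined by a Lyapunov exponent and does not depend on the plume parameters. The worst-case mean limiting error is exactly $\zeta(\sigma/\sigma^*(k)-1)_+$, where $\zeta$ is the decay length of the plume. Moreover $\sigma^*(1)=0.2142\ldots$ and $\sigma^*(k)$ has order $k^{-1/2}$, so a large control penalty ensures convergence at any noise level. A sharp analogue holds for additive Gaussian noise.

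## 1 Introduction

A mobile sensor sent to locate a gas leak chooses the positions from which its own data are collected. Readings taken at one position determine the source only up to a level surface of the plume (see, e.g., Heinonen et al., 2025). A convergence guarantee must therefore explain why the agent does not stop too early.

Information-driven planners such as infotaxis reward the reduction of uncertainty directly (Vergassola et al., 2007). The dual control approach of Chen et al. (2021) instead splits a predicted squared distance into an exploitation term and an exploration term. Tan et al. (2022) extended it to a multi-step horizon with a control penalty. Their convergence analysis rests on the assertion, in their Theorem 4, that the posterior mean tends to the source. In closed loop this can fail, as shown below. Li et al. (2023) prove convergence results for a variant that replaces the Bayesian filter by an ensemble of gradient estimators.

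In economics, such a failure is called incomplete learning (McLennan, 1984; Easley and Kiefer, 1988; Harrison et al., 2012). Kaji et al. (2026) show that it is generic for smooth decision rules in Gaussian linear regression. Logarithmic growth rates have been used to test particular uninformative beliefs. Smith and Sørensen (2000) obtain local stability in this way in social learning, and Maynard-Zhang et al. (2026) obtain instability of an uninformative region under certainty-equivalent control with action-dependent observations. Source search with a general prior is harder in two respects. The belief is infinite dimensional, and the beliefs at which the agent can stall form an infinite-dimensional family, all of which must be excluded together.

The question addressed here arises from the MS-DCEE cost itself. By the law of total variance, its exact value equals the stochastic model predictive control (SMPC) cost. What, then, makes the agent explore, and when is that enough?

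The main contribution is a sharp answer, under the assumptions of Section 2. Near a stalled state, sensor noise acts multiplicatively on the displacement of the agent. We prove that, for any compactly supported prior, the search can stall only where this multiplicative system is strictly stable in every direction in which it acts. The shape of the plume fixes the trace of its coefficient matrix. This gives a noise threshold common to all plumes, and four-point priors show that the threshold and the resulting error bound are exact. The threshold tends to infinity with the control penalty, so the inertia of the agent supplies the exploration that the variance term does not.

The proofs use moment Lyapunov exponents (Arnold, 1984) and an entropy argument in the manner of Furstenberg (1963). The order $k^{-1/2}$ reflects the band-edge scaling of the Anderson model (Derrida and Gardner, 1984; Sadel and Schulz-Baldes, 2007). The versions needed here are proved in the appendices.

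*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, $\mathrm{Id}$ the identity matrix and $B(x,r)$ an open ball. We write $s_+=\max(s,0)$. The variable $\xi$ is standard normal. Positive constants $c,C$ may change from line to line.

## 2 Problem formulation and motivation

### 2.1 Autonomous search problem

The agent starts at $x_0\in\mathbb R^3$ and the source is at $p^s\in\mathbb R^3$. For $t\ge1$,

$$x_t=x_{t-1}+u_{t-1}+w_t,\qquad z_t=f(x_t-p^s)+\sigma\xi_t. \tag{1}$$

The concentration at displacement $y$ from the source is

$$M(y)=\frac{q_s}{4\pi\zeta_1|y|}\exp\Big(b\cdot y-\frac{|y|}{\zeta}\Big),\qquad |b|<1/\zeta .$$

This is the plume of Tan et al., with the wind terms collected in the vector $b$. Two sensors are considered.

- The *additive* sensor has $f=M$. For it, put $g=M$.
- The *relative* sensor has $f=\log M$, so that its error is a log-normal factor. For it, put $g=1$.

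In both cases we set $f(0)=+\infty$, and for $y\neq0$

$$\nabla f(y)=g(y)\Big(b-\big(1+|y|/\zeta\big)\frac{y}{|y|^2}\Big). \tag{2}$$

**Assumption 1.** The source is drawn from a compactly supported prior $\mu_0$. The $\xi_t$ are independent standard normal variables, independent of $p^s$. The agent knows the plume parameters, $\sigma>0$ and its own position. It computes the exact posterior $\mu_t$ given $I_t=(x_s,z_s)_{1\le s\le t}$.

**Assumption 2.** The actuation error is $w_t=\epsilon t^{-\gamma}\eta_t$, with $\epsilon,\gamma>0$. The $\eta_t$ are uniform on the unit ball and independent of each other, of $p^s$ and of the sensor noise.

The mean and covariance of $\mu_t$ are denoted by $\bar p_t$ and $P_t$. The amplitude $\epsilon$ may be arbitrarily small and $\gamma$ arbitrarily large. For $\gamma>1/2$ the error has finite total energy, so Assumption 2 is not a persistent excitation condition.

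### 2.2 Multi-step dual control

Take scalar weights $Q,S>0$ and $R\ge0$. For a planned sequence $u_t,\dots,u_{t+N-1}$, with predicted positions $x_{t+j+1}=x_{t+j}+u_{t+j}$, the MS-DCEE cost is

$$J=\mathbb E\Big[\sum_{j=0}^{N-1}\big(Q\,C_{t+j}+R|u_{t+j}|^2\big)+S\,C_{t+N}\,\Big|\,I_t\Big],\qquad C_s=|x_s-\bar p_s|^2+\operatorname{tr}P_s .$$

The expectation is over the predicted measurements. State, input and terminal constraints are taken to be inactive. An implementation that replaces the expectation by one nominal measurement sequence is a different controller and is not treated here.

**Lemma 3.** The cost $J$ equals the SMPC cost, obtained by freezing $\bar p_{t+j}=\bar p_t$ and $P_{t+j}=P_t$. The first optimal input is $u_t=k(\bar p_t-x_t)$, where

$$k=\frac{S_1}{R+S_1}\in(0,1],\qquad S_N=S,\qquad S_j=Q+\frac{RS_{j+1}}{R+S_{j+1}} .$$

*Proof.* We have $C_{t+j}=\mathbb E[|x_{t+j}-p^s|^2\mid I_{t+j}]$, and the planned position is determined by $I_t$. Hence $\mathbb E[C_{t+j}\mid I_t]=|x_{t+j}-\bar p_t|^2+\operatorname{tr}P_t$. What remains is a linear-quadratic problem with the stated Riccati recursion. ∎

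With $\beta=1-k$, the closed loop is

$$x_t=\beta x_{t-1}+k\bar p_{t-1}+w_t. \tag{3}$$

Some means of breaking symmetry is necessary. Suppose that $\epsilon=0$ and that $\mu_0$ is uniform on two points $x_0\pm e$ with $e\perp b$. Both points predict the same reading at $x_0$, so the agent never moves, whatever the values of $\sigma$ and $k$.

## 3 Local dynamics of a stalled search

**Lemma 4.** Under Assumptions 1 and 2, almost surely $\mu_t$ converges weakly to the posterior $\mu_\infty$ given all the data, and $x_t$ converges to its mean $x_\infty$. The measure $\mu_\infty$ is carried by $\{p:f(x_\infty-p)=f(x_\infty-p^s)\}$. On $\{x_\infty\ne p^s\}$ there is a random $r>0$ such that $\mu_t(B(x_t,r))\le e^{-t}$ for all large $t$.

*Proof.* See Appendix A.

We say that the search *stalls* if $x_\infty\ne p^s$. For $1\le t\le\infty$ and $x_t\ne p^s$, define

$$A_t=\frac{g(x_t-p^s)}{\sigma}\int\Big(1+\frac{|y|}{\zeta}\Big)\frac{yy^T}{|y|^2}\,\mu_t(dp),\qquad y=x_t-p, \tag{4}$$

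with the integrand set to zero at $y=0$. This matrix is positive semidefinite. If the search stalls, Lemma 4 gives $A_t\to A_\infty$ and

$$\operatorname{tr}A_\infty=\frac{g(x_\infty-p^s)}{\sigma}\Big(1+\frac{\bar r}{\zeta}\Big),\qquad \bar r=\int|x_\infty-p|\,\mu_\infty(dp). \tag{5}$$

Near a stalled state, displacing the agent by $d$ changes the updated mean by about $\xi A_\infty d$; equation (11) makes this precise. Along an eigenvector with eigenvalue $a$, the closed loop then leads to

$$Y_n=(1+\beta+ka\xi_n)Y_{n-1}-\beta Y_{n-2},\qquad T_n=\begin{pmatrix}1+\beta+ka\xi_n&-\beta\\1&0\end{pmatrix}. \tag{6}$$

For $0<\alpha\le1$, its Lyapunov exponent and moment exponent are

$$\lambda_k(a)=\lim_n\frac1n\mathbb E\log\|T_n\cdots T_1\|,\qquad \Lambda_\alpha(a)=\lim_n\frac1n\log\mathbb E\|T_n\cdots T_1\|^\alpha .$$

Both limits exist by subadditivity, and $\Lambda_\alpha\ge\alpha\lambda_k$ by Jensen's inequality. Let $Y_{i,n}$ be the solution of (6) with $Y_{i,i-1}=1$ and $Y_{i,i-2}=0$.

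**Lemma 5.** Put $\chi_n=\mathbb E|Y_{1,n}|^\alpha$.

(i) For $a\ge0$, $\chi_n\le k^{-1}(1+a^2)^{n/2}$. Uniformly for $a$ in a compact subset of $(0,\infty)$, $ce^{n\Lambda_\alpha(a)}\le\chi_n\le Ce^{n\Lambda_\alpha(a)}$. In particular, $\Lambda_\alpha$ is continuous on $(0,\infty)$.

(ii) If $a>0$ and $\lambda_k(a)\ge0$, then $\Lambda_\alpha(a)>0$ for every $\alpha\in(0,1]$.

(iii) If $\lambda_k(a)<0$, then $\Lambda_\alpha(a)<0$ for some $\alpha\in(0,1]$.

*Proof.* See Appendix B.

The critical coefficient and the critical noise level are

$$a^*(k)=\sup\{a>0:\lambda_k(a)<0\},\qquad \sigma^*(k)=\frac1{3a^*(k)} .$$

**Theorem 6.** (i) $a^*(1)=1.556\ldots$ is the unique root in $(1,\infty)$ of $\mathbb E\log|1+a\xi|=0$.

(ii) For every $k\in(0,1]$, $a^*(k)\le1.888/k$.

(iii) There are absolute constants such that $c\sqrt k\le a^*(k)\le C\sqrt k$ for every $k\in(0,1]$.

*Proof.* See Appendix C.

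## 4 Convergence and limiting error

Assumptions 1 and 2 hold throughout this section, and the closed loop is (3).

### 4.1 Where the search can stall

**Theorem 7.** For either sensor, almost surely on the event that the search stalls, every positive eigenvalue $a$ of $A_\infty$ satisfies $\lambda_k(a)<0$.

*Proof.* See Appendix D.

No regularity of the prior is required, and the critical case $\lambda_k(a)=0$ is excluded as well. The next theorem is a converse.

**Theorem 8.** Let $a>0$ satisfy $\lambda_k(a)<0$. For the relative sensor, assume also that $3\sigma a>1$. For every plume and every $x_0$, there are a four-point prior and a number $\gamma_0$ with the following property. If $\gamma>\gamma_0$ and $\epsilon>0$, then with positive probability the search stalls with

$$x_\infty=x_0,\qquad\mu_\infty=\mu_0,\qquad A_\infty=a\,\mathrm{Id}.$$

This probability tends to one as $\epsilon\to0$.

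*Proof.* See Appendix E.

### 4.2 The sharp threshold

**Theorem 9.** Fix the plume, $x_0$, $\sigma$ and $k$.

(i) For the relative sensor,

$$\sup_{\mu_0,\,\epsilon,\,\gamma}\ \mathbb E|x_\infty-p^s|=\zeta\Big(\frac{\sigma}{\sigma^*(k)}-1\Big)_+ .$$

In particular, $x_t\to p^s$ almost surely for all $\mu_0,\epsilon,\gamma$ if and only if $\sigma\le\sigma^*(k)$.

(ii) For the additive sensor, almost surely either $x_t\to p^s$ or

$$M(x_\infty-p^s)\,(1+\bar r/\zeta)\le3a^*(k)\,\sigma .$$

No smaller constant than $3a^*(k)$ is valid for all $\mu_0,\epsilon,\gamma$.

*Proof.* If the search stalls, Theorem 7 gives $\operatorname{tr}A_\infty\le3a^*(k)$. With (5), this is the inequality in (ii).

For the relative sensor, it says that $\bar r\le\zeta(\sigma/\sigma^*-1)$ whenever the search stalls. The event $H=\{\bar r>\zeta(\sigma/\sigma^*-1)_+\}$ is determined by the data, and $x_\infty=p^s$ almost surely on $H$. Thus $\mathbb E[\bar r1_H]=\mathbb E[|x_\infty-p^s|1_H]=0$, so $H$ is null. Since $\mathbb E|x_\infty-p^s|=\mathbb E\bar r$, the upper bound in (i) follows.

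For sharpness, apply Theorem 8 with $a$ arbitrarily close to $a^*(k)$. For the relative sensor this is possible whenever $\sigma>\sigma^*$. The stalled state has trace $3a$, which proves sharpness in (ii). In (i), equation (5) gives $\int|x_0-p|\,\mu_0(dp)=\zeta(3\sigma a-1)$, and $\mathbb E|x_\infty-p^s|$ tends to this value as $\epsilon\to0$. ∎

**Corollary 10.** For the relative sensor put $g_0=1$. For the additive sensor let $g_0$ be the minimum of $M(y)$ over $|y|\le\operatorname{diam}(\operatorname{supp}\mu_0)$. There is an absolute constant $c$ such that $x_t\to p^s$ almost surely whenever $k\le c(g_0/\sigma)^2$. For fixed $Q,S,N$, this holds for all sufficiently large $R$.

*Proof.* The point $x_\infty$ lies in the convex hull of $\operatorname{supp}\mu_0$. By (5) and Theorems 6 and 7, stalling requires $g_0/\sigma\le3C\sqrt k$. Also $k\le(S+NQ)/R$ by Lemma 3. ∎

## 5 Case studies

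### 5.1 No control penalty

If $R=0$, then $k=1$ for every horizon. The relative sensor finds the source for all priors and actuation errors exactly when $\sigma\le0.2142\ldots$. With the additive sensor, the agent can stall only where the concentration is below $4.67$ noise standard deviations.

### 5.2 The weights of Tan et al.

Their weights $Q=R=100$ and $S=161.8$ give $k\approx0.618$ for every horizon. By Theorem 6(ii), $\sigma^*(k)>0.109$. Their simulations use noise equal to 10% of the signal, whose log-normal counterpart is $\sigma=0.1$. At these values the closed loop (3) finds the source almost surely. Their simulations also fix the altitude and allow only eight moves, which is outside the present model.

If $S$ is the fixed point of the Riccati recursion, then $k^2=(1-k)Q/R$. For $R\ge Q$ the critical noise level then has order $(R/Q)^{1/4}$.

## 6 Conclusion

With exact averaging and inactive constraints, MS-DCEE pursues the posterior mean. Under a polynomially vanishing actuation error, the recursion (6) determines when this pursuit succeeds for all priors. For the relative sensor it also gives the exact worst-case mean error. The convergence guarantees cover every compactly supported prior, whereas the matching examples use four-point priors and large $\gamma$. The exact threshold for a fixed smooth prior, or for a fixed $\gamma$, remains open. So does the case of exact actuation from a generic initial position.

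## Appendix

### A Proof of Lemma 4

Martingale convergence gives $\mu_t\to\mu_\infty$ weakly, and hence convergence of $\bar p_t$. By (3), $x_t$ stays in a deterministic bounded set and has the same limit. The average of $z_1,\dots,z_t$ tends to $f(x_\infty-p^s)$. This value is therefore determined by the data, which proves the claim about $\mu_\infty$.

Define

$$D(x,p)=\frac{f(x-p)-f(x-p^s)}{\sigma},\qquad \ell_s(p)=\xi_sD(x_s,p)-\tfrac12D(x_s,p)^2\le\tfrac12\xi_s^2, \tag{7}$$

with $\ell_s(x_s)=-\infty$. By Bayes' rule, $\mu_t\propto\exp(\sum_{s\le t}\ell_s)\,\mu_0$.

Almost surely $p^s\in\operatorname{supp}\mu_0$ and $x_s\ne p^s$ for all $s\ge1$. If the search stalls, choose $r$ so small that the closure of $B(p^s,r)$ contains none of these $x_s$ and, for all large $s$,

$$D(x_s,\cdot)\ge5\ \text{ on }B(x_\infty,2r),\qquad |D(x_s,\cdot)|\le1\ \text{ on }B(p^s,r).$$

For such $s$, we have $\ell_s\le\xi_s^2-25/4$ on the first ball and $\ell_s\ge-|\xi_s|-1/2$ on the second. By the strong law, their unnormalised masses are eventually at most $e^{-5t}$ and at least $e^{-2t}$, respectively. The last claim follows. ∎

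### B Proof of Lemma 5

(i) Write $Y_n=Y_{1,n}$ and $Z_n=Y_n-\beta Y_{n-1}$. Then $Z_0=1$,

$$Z_n=Z_{n-1}+ka\xi_nY_{n-1},\qquad Y_n=\sum_{j=0}^n\beta^jZ_{n-j}.$$

Since $\mathbb EZ_n^2$ is nondecreasing, $k^2\mathbb EY_n^2\le\mathbb EZ_n^2$. Hence $\mathbb EZ_n^2\le(1+a^2)^n$, which gives the first bound.

The variable $Y_{1,n}$ is affine in $\xi_i$, with slope $kaY_{1,i-1}Y_{i+1,n}$. For real $u,v$,

$$|u+v|^\alpha+|u-v|^\alpha\ge|v|^\alpha,\qquad\text{so}\qquad\mathbb E|u+v\xi|^\alpha\ge c|v|^\alpha. \tag{8}$$

Therefore $\chi_{i+j+1}\ge c_1\chi_i\chi_j$ with $c_1=c(ka)^\alpha$. In particular $\chi_{n-1}\le\chi_n/c_1$.

The entries of $T_n\cdots T_1$ are $Y_{1,n}$, $-\beta Y_{2,n}$, $Y_{1,n-1}$ and $-\beta Y_{2,n-1}$. Thus $\phi_n=\mathbb E\|T_n\cdots T_1\|^\alpha$ satisfies $\chi_n\le\phi_n\le C\chi_n$. The sequence $\phi_n$ is submultiplicative and $c_1\chi_{n-1}$ is supermultiplicative, so

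$$c_1\chi_{n-1}\le e^{n\Lambda_\alpha}\le\phi_n .$$

This gives the two-sided bound with locally uniform constants. Continuity follows because $n^{-1}\log\chi_n$ converges locally uniformly.

(ii) Suppose $\Lambda_\alpha\le0$, and put $F=|Y_{1,n}|^{\alpha/2}$. By (i), $\mathbb EF^2\le C$ for all $n$. Since $\Lambda_{\alpha/2}\ge\alpha\lambda_k/2\ge0$, part (i) also gives $\mathbb E|Y_{1,j}|^{\alpha/2}\ge c$ for all $j$.

Let $\psi_i(u)=\mathbb E[F\mid\xi_i=u]$. By (8),

$$\psi_i(u)+\psi_i(-u)\ge c|u|^{\alpha/2},$$

uniformly in $i\le n$. As $\mathbb E\psi_i(\xi_i)\le C$, it follows that $\operatorname{Var}\psi_i(\xi_i)\ge c'>0$ uniformly. The centred variables $\psi_i(\xi_i)$ are projections of $F$ onto mutually orthogonal subspaces. Hence $nc'\le\mathbb EF^2\le C$, which is false for large $n$.

(iii) Choose $n$ with $\mathbb E\log\|T_n\cdots T_1\|<0$. As $\alpha\downarrow0$, the quotient $(\phi_n-1)/\alpha$ tends to this expectation. So $\phi_n<1$ for small $\alpha$. ∎

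### C Proof of Theorem 6

*Step 1: parts (i) and (ii).* The function $\varphi(u)=\mathbb E\log|u+\xi|$ is even, and $\varphi(0)=-(\gamma_E+\log2)/2=-0.63518\ldots$, where $\gamma_E$ is Euler's constant. Gaussian integration by parts gives $\varphi''+u\varphi'=1$. Hence

$$\varphi'(u)=e^{-u^2/2}\int_0^ue^{s^2/2}ds\in[0,u]\qquad(u\ge0).$$

So $\lambda_1(a)=\log a+\varphi(1/a)$ is negative at $a=1$ and increases strictly to infinity on $(1,\infty)$. The series $\varphi(u)=\varphi(0)+u^2/2-u^4/12+u^6/90-u^8/840+\cdots$ locates the root at $1.556\ldots$.

For general $k$, conditioning on the past and using $\varphi\ge\varphi(0)$ gives

$$\mathbb E\log|Y_{1,n}|\ge\mathbb E\log|Y_{1,n-1}|+\log(ka)+\varphi(0).$$

Thus $\lambda_k(a)\ge\log(ka)+\varphi(0)$. Since $e^{-\varphi(0)}<1.888$, part (ii) follows.

*Step 2: the lower bound in (iii).* In the coordinates $Z=Y_n-\beta Y_{n-1}$ and $U=Y_n-Y_{n-1}$, one step of (6) is

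$$(Z,U)\mapsto(Z,\beta U)+a\xi(Z-\beta U)(1,1).$$

Normalise $V=Z^2+U^2/2$ to one, and put $V_0=Z^2+\beta^2U^2/2\le1-kU^2/2$. The next value of $V$ is

$$V'=V_0+2a\xi(Z-\beta U)(Z+\beta U/2)+\tfrac32a^2\xi^2(Z-\beta U)^2 .$$

For $X\ge-1$ we have $(1+X)^{1/8}\le1+X/8-7X^2/128+C|X|^3$. If $|U|\le u_0$ and $u_0,a$ are small, this gives

$$\mathbb E(V'/V_0)^{1/8}\le1-a^2\big(\tfrac1{32}-C(u_0+a)\big).$$

If $|U|>u_0$, then $\mathbb EV'\le1-ku_0^2/2+9a^2/2$.

Choose a small absolute $u_0$, and then $a=c\sqrt k$ with $c$ small. In both cases $\mathbb E(V')^{1/8}\le\rho$, for some $\rho<1$ independent of $(Z,U)$. By homogeneity, $\Lambda_{1/4}(a)<0$. Hence $\lambda_k(a)<0$.

*Step 3: an entropy bound.* Put $W=ka$. By Step 1, it remains to show that $\lambda_k(a)>0$ when $k\le1/2$, $W\le2$ and $a\ge C_0\sqrt k$, for a large absolute $C_0$. The last condition reads $W^{2/3}\ge C_0^{2/3}k$.

The ratio $v_n=Y_n/Y_{n-1}-1$ obeys

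$$v_n=\Gamma(v_{n-1})+W\xi_n,\qquad\Gamma(v)=\frac{\beta v}{1+v}.$$

This is a Feller chain on the circle $\mathbb R\cup\{\infty\}$, so it has a stationary law. In stationarity write $v=X+W\xi$, where $X$ is independent of $\xi$ and has the law of $\Gamma(v)$.

We have $\mathbb P(v=-1)=0$, so $X$ is finite and $v$ has a bounded density. Consequently $X$ and $v$ have tail probabilities $O(1/s)$ at level $s$. The differential entropy $h(v)$ and $\mathbb E\log|1+v|$ are therefore finite. A change of variables gives

$$h(X)=h(v)+\log\beta-2\mathbb E\log|1+v| .$$

Telescoping the ratios gives $\mathbb E\log|1+v|\le\lambda_k(a)$. Hence

$$2\lambda_k(a)\ge\mathcal I-2k,$$

where $\mathcal I=h(v)-h(X)$ is the mutual information of $\xi$ and $v$.

Let $\psi(v)=\arctan(v/l)$ with $l>0$. The Gaussian maximum entropy bound gives $\mathcal I\ge-\frac12\log\mathbb E(\xi-s\psi(v))^2$ for every real $s$. Optimising over $s$ and using $\mathbb E[\xi\psi(v)]=W\mathbb E\psi'(v)$, we obtain

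$$2\lambda_k(a)\ge c\,(W/l)^2\,\mathbb P(|v|\le l)^2-2k. \tag{9}$$

*Step 4: concentration of $v$.* We find $l\le CW^{2/3}$ with $\mathbb P(|v|\le l)\ge c$. Then (9) gives $2\lambda_k(a)\ge cW^{2/3}-2k>0$ for large $C_0$.

Fix a smooth function $\Phi_1$ equal to $1/v$ for $|v|\ge1/4$. Put $l=C_1W^{2/3}$, with $C_1\ge4$, and $\Phi(v)=l^{-1}\Phi_1(v/l)$. Note that $k\le l/4$. For a large absolute $C_1$, stationarity and Taylor's formula give

$$|\mathbb E[\Phi(\Gamma(v))-\Phi(v)]|=|\mathbb E[\Phi(X)-\Phi(X+W\xi)]|\le CW^2/l^3\le\tfrac14 .$$

Suppose that $l\le1/2$. For $|v|>l$ we have $|\Gamma(v)|\ge l/4$, so

$$\Phi(\Gamma(v))-\Phi(v)=(1+k/v)/\beta\ge\tfrac34 .$$

For $|v|\le l$ we have $|\Gamma(v)-v|\le3l^2$, so this difference is at least $-C$. Hence $\mathbb P(|v|\le l)\ge c$.

If $C_1W^{2/3}>1/2$, take $l=4$ instead. Since $|v|>2$ implies $|\Gamma(v)|\le2$, and $W\le2$,

$$\mathbb P(|v|\le4)\ge\max\{\mathbb P(|v|\le2),\ \mathbb P(|v|>2)\,\mathbb P(|\xi|\le1)\}\ge\tfrac13 .$$

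This completes the proof. ∎

### D Proof of Theorem 7

The proof compares the search with a copy in which one actuation error has its sign reversed. If the theorem failed, the two copies would separate more often than the martingale property of $\bar p_t$ permits.

Put $\kappa=\frac12\min(\gamma,\frac18)$ and $\alpha=\kappa/(16\gamma)\le1$. Let $\Lambda(A)$ be the maximum of $\Lambda_\alpha$ over the eigenvalues of $A$.

Suppose the theorem is false. By Lemmas 4 and 5, there are deterministic $r,\Lambda_0>0$ such that

$$E_t=\{|x_t-p^s|\ge r,\ \ \mu_t(B(x_t,r))\le e^{-t},\ \ \Lambda(A_t)\ge\Lambda_0\}$$

satisfies $\liminf\mathbb P(E_t)>0$. Below, $t$ is large, constants do not depend on $t$, and

$$\delta=t^{-\kappa},\qquad n=\lceil(\log t)^2\rceil .$$

The symbol $\lesssim$ denotes inequality up to a factor $C(\log t)^C$. All positions lie in a fixed bounded set, and $f$ and its derivatives are bounded on bounded subsets of $\{|y|\ge r/2\}$.

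*Step 1: quiet times.* For $t=4j^2$ and $L=\sqrt t$, the intervals $[t-2L,t+L]$ are disjoint. The martingale $\bar p$ is bounded and has orthogonal increments, while $\sum_j1/(2j)=\infty$. So infinitely many such $t$ satisfy

$$\mathbb E|\bar p_{t+L}-\bar p_{t-2L}|^2\le t^{-1/2}.$$

Only these $t$ are considered from now on.

By Doob's inequality, outside an event of probability at most $t^{-1/4}$, we have $|\bar p_s-\bar p_{t-2L}|\le t^{-1/8}$ throughout the interval. For $|s-t|\le L$, equation (3) then gives

$$|x_s-\bar p_{t-2L}|\le C\beta^L+t^{-1/8}+Ct^{-\gamma}\le\delta/2.$$

Thus

$$\mathbb P\big(|\bar p_t-x_t|\le\delta\text{ and }|x_s-x_t|\le\delta\text{ for }|s-t|\le L\big)\ge1-t^{-1/4}. \tag{10}$$

Let $\bar z$ be the average of $z_{t-L+1},\dots,z_t$, and define the $I_t$-measurable set

$$\mathcal N=\{p:|p-x_t|\ge r,\ |f(x_t-p)-\bar z|>C\delta\}.$$

For a suitable $C$, (10) and Chebyshev's inequality give $\mathbb E\mu_t(\mathcal N)=\mathbb P(p^s\in\mathcal N)\le2t^{-1/4}$. With probability tending to one, therefore, $p^s\notin\mathcal N$ and $\mu_t(\mathcal N)\le\delta$.

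On $E_t$, let $\hat\mu$ be $\mu_t$ conditioned on $|p-x_t|\ge r$. Choose measurably a unit eigenvector $v$ of $A_t$ whose eigenvalue attains $\Lambda(A_t)$. With $D$ as in (7) and $C$ large, set

$$G_t=E_t\cap\Big\{|\bar p_t-x_t|\le\delta,\ \ \int|D(x_t,p)|\,\hat\mu(dp)\le C\delta,\ \ |v\cdot\eta_{t+1}|\ge\tfrac12\Big\}.$$

Since $\eta_{t+1}$ is independent of the past, $\liminf\mathbb P(G_t)>0$ along the chosen times. The event $G_t$ belongs to the $\sigma$-field $\mathcal G$ generated by $p^s$, $I_t$ and $\eta_{t+1}$.

*Step 2: the second copy.* Run the closed loop again with $\eta_{t+1}$ replaced by $-\eta_{t+1}$, keeping the source and all other noise variables. This copy, marked by primes, has the same law as the original.

Put $d_j=x'_{t+j}-x_{t+j}$. Then $d_0=0$ and $d_1=-2w_{t+1}$. On $G_t$ we have $|d_1|\ge ct^{-\gamma}$ and $|v\cdot d_1|\ge|d_1|/2$.

Relabel $\xi_{t+j}$ as $\xi_j$, and put $\Sigma_j=\xi_1+\dots+\xi_j$. Let $\tau$ be the first $j\ge1$ for which

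$$\Sigma_j^2>\tfrac j2\log(1/\delta)\qquad\text{or}\qquad\max(|x_{t+j}-x_t|,|x'_{t+j}-x_t|)>\delta .$$

We claim that on $G_t$, for $1\le j<\tau$ and $j\le n$,

$$\bar p'_{t+j}-\bar p_{t+j}=A_t\sum_{i\le j}\xi_id_i+e_j,\qquad|e_j|\le\delta^{1/2}\sum_{i\le j}|d_i|. \tag{11}$$

For $\theta\in[0,1]$, define

$$D_i^\theta(p)=D(x_{t+i}+\theta d_i,p),\qquad H^\theta=\sum_{i\le j}\Big(\xi_iD_i^\theta-\tfrac12(D_i^\theta)^2\Big).$$

Let $\nu^\theta$ be the probability measure proportional to $e^{H^\theta}\hat\mu$, and write $D=D(x_t,\cdot)$. Before time $\tau$ we have $|\xi_i|\lesssim1$. On the support of $\hat\mu$, therefore,

$$\big|H^\theta-(\Sigma_jD-jD^2/2)\big|\lesssim\delta .$$

Also $\Sigma_jD-jD^2/2\le\Sigma_j^2/(2j)\le\frac14\log(1/\delta)$. It follows that $|e^{H^\theta}-1|\lesssim\delta^{-1/4}(|D|+\delta)$. Integrating shows that the normalising constant is $1+o(1)$ and

$$\|\nu^\theta-\hat\mu\|_{TV}\lesssim\delta^{3/4}.$$

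The derivative in $\theta$ of the mean of $\nu^\theta$ is $\operatorname{Cov}_{\nu^\theta}(p,\partial_\theta H^\theta)$, where

$$\partial_\theta H^\theta=\sum_{i\le j}(\xi_i-D_i^\theta)\,\nabla_xD(x_{t+i}+\theta d_i,p)\cdot d_i .$$

In this covariance, replace $\nu^\theta$ by $\hat\mu$, drop the terms $D_i^\theta$, and replace $x_{t+i}+\theta d_i$ by $x_t$. The total error is $\lesssim\delta^{3/4}\sum_i|d_i|$. The part of $\nabla_xD$ involving $p^s$ is constant in $p$ and contributes nothing. What remains is

$$\sigma^{-1}\operatorname{Cov}_{\hat\mu}\big(p,\nabla f(x_t-p)\big)\sum_{i\le j}\xi_id_i .$$

With $y=x_t-p$, we have $\int y\,d\hat\mu=O(\delta)$ and $g(y)=g(x_t-p^s)+O(|D|)$. By (2), the matrix in the last display equals

$$\frac{g(x_t-p^s)}{\sigma}\int\Big[\Big(1+\frac{|y|}\zeta\Big)\frac{yy^T}{|y|^2}-yb^T\Big]d\hat\mu+O(\delta)=A_t+O(\delta).$$

Finally, on the omitted ball $B(x_t,r)$ the log-likelihood of either copy is at most $\sum_i\xi_i^2/2\lesssim1$, by (7). That ball has $\mu_t$-mass at most $e^{-t}$. So the means of $\nu^0$ and $\nu^1$ differ from $\bar p_{t+j}$ and $\bar p'_{t+j}$ by at most $e^{-t/2}\le\delta|d_1|$. Integration over $\theta$ proves (11).

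*Step 3: growth of a small moment.* Work on $G_t$, with expectations conditional on $\mathcal G$. Write $A=A_t$ and $\Lambda=\Lambda(A)$.

Put $e_0=0$. For $j\le n$, set $F_j=k(e_j-e_{j-1})$ if $j<\tau$, and $F_j=0$ otherwise. Starting from $\tilde d_0=0$ and $\tilde d_1=d_1$, define

$$\tilde d_{j+1}=\big((1+\beta)\mathrm{Id}+k\xi_jA\big)\tilde d_j-\beta\tilde d_{j-1}-1_{\{j=1\}}d_1+F_j .$$

By (3) and (11), $\tilde d_j=d_j$ for $j\le\min(\tau,n+1)$. In particular, $|F_j|\le2\delta^{1/2}\sum_{i\le j}|\tilde d_i|$.

Let $Y_{i,l}$ now denote the matrix obtained by substituting $A$ for $a$. Then

$$\tilde d_{l+1}=(Y_{1,l}-Y_{2,l})d_1+\sum_{j=1}^lY_{j+1,l}F_j. \tag{12}$$

The symmetric matrix $A$ has uniformly bounded eigenvalues. Choose $a_0>0$ with $\frac12\log(1+a_0^2)<\Lambda_0$. Apply the first bound of Lemma 5(i) to eigenvalues below $a_0$, and the two-sided bound to the others. This gives

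$$\mathbb E\|Y_{1,l}\|^\alpha\le Ce^{\Lambda l}.$$

It also shows that the eigenvalue of $v$ exceeds $a_0$. Applying (8) in the variable $\xi_1$ to the component along $v$, we obtain

$$\mathbb E|(Y_{1,n}-Y_{2,n})d_1|^\alpha\ge ce^{\Lambda n}|d_1|^\alpha .$$

Put $m_l=e^{-\Lambda l}|d_1|^{-\alpha}\mathbb E|\tilde d_{l+1}|^\alpha$. The matrix $Y_{j+1,l}$ is conditionally independent of $F_j$, and $|\cdot|^\alpha$ is subadditive. So the $\alpha$-moment of the sum in (12) is at most

$$Cn^2\delta^{\alpha/2}e^{\Lambda l}|d_1|^\alpha\max_{i<l}m_i .$$

Since $n^2\delta^{\alpha/2}\to0$, induction gives $m_l\le C$ for all $l\le n$. The sum is therefore negligible at $l=n$, and

$$\mathbb E|\tilde d_{n+1}|^\alpha\ge ce^{\Lambda n}t^{-\gamma\alpha}. \tag{13}$$

*Step 4: contradiction.* If $\tau>n$, then $|\tilde d_{n+1}|=|d_{n+1}|\le C$. If $\tau=j\le n$, then $|\tilde d_j|+|\tilde d_{j+1}|\le C(1+|\xi_j|)$ and

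$$\tilde d_{n+1}=Y_{j+1,n}\tilde d_{j+1}-\beta Y_{j+2,n}\tilde d_j .$$

These two matrices involve only noise after step $j$. By independence and the Cauchy–Schwarz inequality,

$$\mathbb E|\tilde d_{n+1}|^\alpha\le C+Ce^{\Lambda n}\sqrt{n\,\mathbb P(\tau\le n\mid\mathcal G)} .$$

Compare this with (13). The quantity $e^{-\Lambda_0n}$ decays faster than any power of $t$, and $t^{-2\gamma\alpha}=\delta^{1/8}$. Hence $\mathbb P(\tau\le n\mid\mathcal G)\ge c\delta^{1/8}/n$ on $G_t$.

Unconditionally, (10) for both copies and the Gaussian tail bound give

$$\mathbb P(\tau\le n)\le2t^{-1/4}+2n\delta^{1/4}.$$

Therefore $\mathbb P(G_t)\le Cn^2\delta^{1/8}\to0$, contradicting Step 1. ∎

### E Proof of Theorem 8

*Step 1: the prior.* Translate so that $x_0=0$. Along each ray, $M$ decreases strictly from $\infty$ to $0$. For $m>0$ and a unit vector $\omega$, let $r(m,\omega)$ solve $M(r\omega)=m$. This function is continuous. Uniformly in $\omega$, it tends to zero as $m\to\infty$ and has order $\log(1/m)$ as $m\to0$.

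Let $\omega_0$ be a unit vector parallel to $b$, or any unit vector if $b=0$. Take unit vectors $n_1,n_2,n_3$ orthogonal to $\omega_0$, at mutual angles of $120^\circ$. For $u\in[0,1]$, put

$$\omega_i=-u\omega_0+\sqrt{1-u^2}\,n_i\qquad(i=1,2,3).$$

Write $r_i=r(m,\omega_i)$, so that $r_1=r_2=r_3$. Give the points $p_i=-r_i\omega_i$ the weights

$$\nu_0=\frac{ur_1}{r_0+ur_1},\qquad\nu_1=\nu_2=\nu_3=\frac{1-\nu_0}3 .$$

This prior has mean zero, and all four points predict concentration $m$ at the origin.

The corresponding matrix (4) is

$$A=\frac g\sigma\sum_{i=0}^3\nu_i\Big(1+\frac{r_i}\zeta\Big)\omega_i\omega_i^T,$$

where $g=m$ for the additive sensor and $g=1$ for the relative sensor. It has an eigenvalue $a_\parallel$ along $\omega_0$ and a double eigenvalue $a_\perp$ on the orthogonal plane.

The difference $a_\parallel-a_\perp$ is negative at $u=0$ and positive at $u=1$. For the additive sensor, $\operatorname{tr}A$ tends to $0$ as $m\to0$ and to $\infty$ as $m\to\infty$. For the relative sensor, the limits are $\infty$ and $1/\sigma<3a$. All these limits are uniform in $u$.

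The Poincaré–Miranda theorem states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second on the other pair. Applied to $a_\parallel-a_\perp$ and $\operatorname{tr}A-3a$, it yields $m$ and $u\in(0,1)$ with $A=a\,\mathrm{Id}$. Fix the resulting prior $\mu_0$.

*Step 2: linearisation.* The four points are affinely independent, so the posterior weights are affine functions of the posterior mean. Condition on $p^s$. By (7), $\bar p_t=\Psi(x_t,\bar p_{t-1},\xi_t)$, where $\Psi$ is smooth for $x$ near zero.

Since $D(0,p_i)=0$ for all $i$, we have $\Psi(0,\bar p,\xi)=\bar p$. Differentiating Bayes' rule and using (2) gives

$$\partial_x\Psi(0,\bar p,\xi)=\xi\big(a\,\mathrm{Id}+O(|\bar p|)\big),\qquad\|\partial_x^2\Psi\|\le C(1+\xi^2).$$

Put $s_t=(x_t,\bar p_t)$. When $|s_{t-1}|$ and $|w_t|$ are small,

$$s_t=K(\xi_t)s_{t-1}+O\big((1+\xi_t^2)(|s_{t-1}|^2+|w_t|)\big). \tag{14}$$

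Here $K(\xi)$ maps $(x,\bar p)$ to $(x^+,\bar p+a\xi x^+)$, with $x^+=\beta x+k\bar p$. In the coordinates $(x^+,x)$, it acts on each spatial component by the matrix in (6).

*Step 3: stability.* By Lemma 5(iii), choose $\alpha$ and $\rho_1$ with $e^{\Lambda_\alpha(a)}<\rho_1<1$. Define

$$V(s)=\sum_{n\ge0}\rho_1^{-n}\,\mathbb E|K(\xi_n)\cdots K(\xi_1)s|^\alpha .$$

Then $|s|^\alpha\le V(s)\le C|s|^\alpha$, the function $V$ is subadditive, and $\mathbb EV(K(\xi)s)\le\rho_1V(s)$. By (14), there are $r_*>0$ and $\rho<1$ such that

$$\mathbb E[V(s_t)\mid p^s,I_{t-1}]\le\rho V(s_{t-1})+C\epsilon^\alpha t^{-\gamma\alpha}$$

whenever $|s_{t-1}|\le r_*$ and $\epsilon t^{-\gamma}\le r_*$.

Take $\gamma>\gamma_0=1/\alpha$, and choose $t_0$ with $\epsilon(t_0+1)^{-\gamma}\le r_*$. Let $\tau$ be the first $t\ge t_0$ with $|s_t|>r_*$. Summing the last inequality gives, conditionally on $p^s$ and $I_{t_0}$,

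$$r_*^\alpha\,\mathbb P(\tau<\infty)+(1-\rho)\,\mathbb E\sum_{t_0\le t<\tau}V(s_t)\le V(s_{t_0})+C\epsilon^\alpha\sum_{t>t_0}t^{-\gamma\alpha}. \tag{15}$$

Thus $s_t\to0$ almost surely on $\{\tau=\infty\}$. On that event $x_\infty=0$, $\mu_\infty=\mu_0$ and $A_\infty=a\,\mathrm{Id}$.

For small $\epsilon$, take $t_0=0$. Since $s_0=0$, (15) shows that $\mathbb P(\tau=\infty)\to1$ as $\epsilon\to0$.

For arbitrary $\epsilon$, take $t_0$ so large that the last term in (15) is below $r_*^\alpha/4$. The state $s_{t_0}$ vanishes when $w_1=\dots=w_{t_0}=0$, and is continuous in the noise variables near such values. Hence $V(s_{t_0})<r_*^\alpha/4$ with positive probability. Given this event, (15) yields $\mathbb P(\tau=\infty)\ge1/2$. ∎
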